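# The Shapley value as an average of prediction values

Claude

*Autonomous unpublished manuscript*

**Abstract:** A player's prediction value (PV) compares the expected worth of a random coalition given that she belongs to it with its expected worth given that she does not. For three or more players, no distribution over coalitions turns the PV into the Shapley value. We ask how many distributions are needed if their PVs may be averaged, with weights and distributions that do not depend on the game. For $n$ players the answer is $(1+o(1))\,\pi\sqrt{n/6}$, whereas exactly $\lceil n/2\rceil$ are needed if players must act independently under each distribution. The asymptotic formula extends to every semivalue whose mixing density is continuous and positive on $(0,1)$. At most $19\sqrt n+4$ distributions are needed for any semivalue with positive, log-convex weights. If each distribution must give all players the same probability of cooperating, we determine the minimum for the Shapley value exactly.

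## 1. Introduction

A committee member can matter because her vote changes the outcome, or because it reveals the outcome. Semivalues, such as the Shapley and Banzhaf values, measure the first kind of importance. The *prediction value* (PV) of Koster, Kurz, Lindner and Napel (2013) measures the second. For Boolean functions the same quantity was studied by Häggström, Kalai and Mossel (2006), who called it a voter's *effect*.

Koster et al. determined when the two kinds of measure agree on all games. The players must act independently, and the semivalue must be binomial. In particular, the Shapley value is not a PV for $n\ge3$ players. Wang and Jia (2023) met this obstruction again in data valuation, where the sample version of the PV serves as an estimator of the Banzhaf value.

These results concern a single distribution over coalitions. But a parliament votes on several topics, and each has its own pattern of alliances. Koster et al. pool all votes in their study of the Dutch Parliament, and remark in a footnote that one could separate them by topic. If one computes the PV within each topic and then averages, the Shapley value can reappear.

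**Example 1.** An assembly of 8 voters takes 720 votes on three topics. Table 1 records how often a proposal has $k$ supporters. Within each topic, coalitions of equal size are equally likely.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | total |
|---|---|---|---|---|---|---|---|---|---|---|
| Topic 1 | 63 | 90 | 35 | 14 | 0 | 0 | 0 | 0 | 0 | 202 |
| Topic 2 | 9 | 0 | 40 | 64 | 90 | 64 | 40 | 0 | 9 | 316 |
| Topic 3 | 0 | 0 | 0 | 0 | 0 | 14 | 35 | 90 | 63 | 202 |

*Table 1. Three topics for eight voters*

Average the three PVs with weights $202/720$, $316/720$ and $202/720$. The result is the Shapley value, for every player and every game. We verify this in Section 5.

This paper asks how many topics such a representation requires. We call the minimum the *prediction rank* of the semivalue. The result of Koster et al. says that the Shapley value has prediction rank at least two for $n\geq 3$.

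The best previous upper bound that we know of comes from Owen's (1972) formula, which writes the Shapley value as an integral of binomial semivalues. Gauss–Legendre quadrature reduces the integral to $\lceil n/2\rceil$ terms. This reduction underlies recent algorithms of Mohammadi et al. (2026) and Wettenstein, Mitchell and Yu (2026).

We show that $\lceil n/2\rceil$ cannot be improved while votes are independent within topics. Dependence changes the order of magnitude: the prediction rank of the Shapley value is

$$(1+o(1))\,\pi\sqrt{n/6}.$$

The representations that attain this number are exact identities. The matching lower bound allows arbitrary dependence and asymmetry within each topic.

Section 2 gives the definitions. Section 3 constructs representations for a large class of semivalues. Section 4 shows that the construction is asymptotically optimal for the Shapley value and its relatives. We work out two small assemblies in Section 5 and conclude in Section 6. The longer proofs are in the appendix.

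## 2. Topics and the prediction rank

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *game* is a function $v\colon2^N\to\mathbb R$ with $v(\varnothing)=0$. For a probability distribution $P$ on $2^N$, the *rate* of player $i$ is the probability $p_i$ that the random coalition $S$ contains $i$. Throughout, all rates are assumed to lie strictly between 0 and 1. Then the prediction value

$$\xi_i(v,P)=\mathbb E_P[v(S)\mid i\in S]-\mathbb E_P[v(S)\mid i\notin S]$$

involves no conditioning on null events. We call $P$ *equal-rate* if all players have the same rate, and *exchangeable* if $P(S)$ depends only on $|S|$. Exchangeable distributions are equal-rate.

The *semivalue* with weights $q_0,\dots,q_{n-1}$ is

$$f^q_i(v)=\sum_{S\subseteq N\setminus i}q_{|S|}\big(v(S\cup i)-v(S)\big),$$

where the numbers $Q_k=\binom{n-1}kq_k$ sum to one. We consider only positive weights. They are *log-convex* if $q_k^2\le q_{k-1}q_{k+1}$ for $1\le k\le n-2$.

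The *binomial semivalue* with parameter $y\in(0,1)$ has weights $y^k(1-y)^{n-1-k}$. It is the PV for independent players with common rate $y$. Following Dubey, Neyman and Weber (1981), a probability density $\rho$ on $(0,1)$, the *mixing density*, defines for every $n$ a semivalue $f_n^\rho$ with

$$q_k=\int_0^1y^k(1-y)^{n-1-k}\rho(y)\,dy .$$

These weights are log-convex by the Cauchy–Schwarz inequality, as are those of any mixture of binomial semivalues. The density $\rho\equiv1$ gives the Shapley value $\varphi^{(n)}$.

**Definition 1.** A *representation* of $f^q$ with $r$ *topics* consists of distributions $P_1,\dots,P_r$ on $2^N$ and positive numbers $\lambda_1,\dots,\lambda_r$ with sum one such that

$$f^q(v)=\sum_{t=1}^r\lambda_t\,\xi(v,P_t)\qquad\text{for all games }v. \tag{1}$$

The *prediction rank* $r(f^q)$ is the least possible $r$, or $\infty$ if there is no representation. We write $r^=(f^q)$ for the minimum when every $P_t$ must be equal-rate, and $r^\times(f^q)$ when every $P_t$ must be a product measure.

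Let $p_{ti}$ be the rate of player $i$ under $P_t$.

**Lemma 1.** *For arbitrary real $\lambda_t$, identity (1) holds if and only if*

$$\sum_t\lambda_t\frac{P_t(S\cup i)}{p_{ti}}=q_{|S|}=\sum_t\lambda_t\frac{P_t(S)}{1-p_{ti}}\qquad\text{for all }i\in N,\ S\subseteq N\setminus i. \tag{2}$$

*In that case $\sum_t\lambda_t=1$.*

*Proof.* Both sides of (1) are linear in $v$ and vanish on constant functions. So (1) holds for all games if and only if it holds for all functions on $2^N$. Comparing coefficients gives (2). Summing the first equation in (2) over $S$ gives the last claim. ∎

Put $x_k=k/n$. For $1\le k\le n-1$ define

$$w_k=\binom nk(q_{k-1}+q_k),\qquad z_k=\frac{q_k}{q_{k-1}+q_k}.$$

Sums involving $w_k$ run over this range unless stated otherwise. Direct calculation gives

$$Q_{k-1}=w_kx_k(1-z_k),\qquad Q_k=w_k(1-x_k)z_k,\qquad Q_k-Q_{k-1}=w_k(z_k-x_k). \tag{3}$$

Log-convexity means that $z_1\le\dots\le z_{n-1}$. For the Shapley value,

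$$Q_k=\frac1n,\qquad z_k=x_k,\qquad w_k=\frac n{k(n-k)}. \tag{4}$$

These $w_k$ are familiar from the least-squares description of the Shapley value by Charnes et al. (1988).

Finally, we measure intervals $J\subseteq[0,1]$ on the usual arcsine scale for proportions:

$$\sigma(x)=\sqrt{x(1-x)},\qquad \ell(J)=\int_J\frac{dx}{\sigma(x)}.$$

Then $\ell([0,1])=\pi$ and $\sigma(x)=\frac12\sin\ell([0,x])$. In particular, $\sigma$ varies by at most $\ell(J)/2$ on $J$.

## 3. Constructing representations

The next lemma produces exchangeable topics with prescribed rates $p_1,\dots,p_r$. From here on, $p_t$ with a topic index denotes the common rate of that topic. The numbers $h_{tk}$ distribute coalitions of size $k$ among the topics. The numbers $A_t$ and $B_t$ do the same for $\varnothing$ and $N$.

**Lemma 2.** *Let $p_1,\dots,p_r\in(0,1)$, and let real numbers $h_{tk},A_t,B_t$ satisfy*

- *(a) $\sum_th_{tk}=1$ and $\sum_th_{tk}p_t=z_k$ for $1\le k\le n-1$;*
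- *(b) $\sum_tA_t=Q_0$ and $\sum_tB_t=Q_{n-1}$;*
- *(c) $\sum_kw_kh_{tk}(p_t-x_k)=B_t-A_t$ for $2\le t\le r$.*

*Define*

$$\mu_t(0)=(1-p_t)A_t,\qquad\mu_t(k)=p_t(1-p_t)w_kh_{tk}\quad(0<k<n),\qquad\mu_t(n)=p_tB_t .$$

*Suppose that no $\mu_t$ takes both signs, and discard those that vanish identically. Then $\lambda_t=\sum_{k=0}^n\mu_t(k)$ and $P_t(S)=\mu_t(|S|)\big/\big(\lambda_t\binom n{|S|}\big)$ satisfy (1).*

*Proof.* By (a) and (3), the left sides of (c) sum over all $t\geq 1$ to $Q_{n-1}-Q_0$. By (b), so do the right sides. Hence (c) also holds for $t=1$.

Multiplying (c) by $p_t(1-p_t)$ gives $\sum_{k=0}^n\mu_t(k)(p_t-x_k)=0$. So the exchangeable distribution $P_t$ has rate $p_t$. For $0<k<n$, condition (a) yields

$$\sum_t\frac{\mu_t(k)}{p_t}=w_k(1-z_k)=\binom nkq_{k-1},\qquad\sum_t\frac{\mu_t(k)}{1-p_t}=w_kz_k=\binom nkq_k .$$

These are the equations (2) for coalitions of size $k$. The equations for $\varnothing$ and $N$ are (b). ∎

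Two variants of our question have short answers. Negative weights make two topics sufficient, while independence forces linearly many.

**Proposition 1.**

*(i) For every semivalue with positive weights there are exchangeable $P_1,P_2$ and a number $\lambda>0$ such that $f^q=(1+\lambda)\,\xi(\cdot,P_1)-\lambda\,\xi(\cdot,P_2)$.*

*(ii) $r^\times(\varphi^{(n)})=\lceil n/2\rceil$.*

*Proof.* (i) Choose $0<p_2<p_1<\min_kz_k$. Condition (a) then determines $h_{1k}>0>h_{2k}$. Choose $A_2,B_2<0$ to satisfy (c). Condition (b) gives $A_1,B_1>0$, so Lemma 2 applies with $\lambda_2<0<\lambda_1$. The weights sum to one by Lemma 1.

(ii) Let $m=\lceil n/2\rceil$. The binomial semivalue is a polynomial of degree at most $n-1\le2m-1$ in its parameter. The $m$-point Gauss–Legendre rule has interior nodes and positive weights, and it integrates this polynomial exactly. This is the known upper bound.

For the lower bound, fix a player $i$. In two disjoint subsets of $N\setminus i$, choose coalitions $C_j$ and $C'_j$ of size $j$ for $0\le j<m$. Apply (1) to player $i$ in the unanimity game of $C_j\cup C'_l\cup i$. For product measures this gives

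$$\frac1{j+l+1}=\sum_{t=1}^r\lambda_t\prod_{e\in C_j}p_{te}\prod_{e\in C'_l}p_{te}\qquad(0\le j,l<m).$$

The left side is the nonsingular $m\times m$ Hilbert matrix. The right side has rank at most $r$. ∎

To obtain positive weights, we will split each $z_k$ between the two adjacent rates so that its mean is preserved. This is the splitting used in dual quantization (Pagès and Wilbertz 2012), and it takes care of (a). The remaining task is to place the rates so that (c) holds. For $a<b$ let

$$\omega_{ab}(x)=\frac{(x-a)^+(b-x)^+}{b-a}.$$

**Definition 2.** Let $q$ be log-convex with $z_1<z_{n-1}$. Put $\widetilde Q(z)=Q_k$ for $z_k\le z<z_{k+1}$, and

$$G(a,b)=\sum_kw_k\,\omega_{ab}(z_k)-\frac1{b-a}\int_a^b\widetilde Q(z)\,dz\qquad(z_1\le a<b\le z_{n-1}).$$

The *chain* $p_1<\dots<p_m$ of $q$ starts at $p_1=z_1$. Given $p_t$, the next point $p_{t+1}$ is the smallest zero of $G(p_t,\cdot)$ in the open interval $(p_t,z_{n-1})$. The chain ends when there is no such zero.

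The function $G(a,\cdot)$ is continuous, and it is negative as long as $(a,b)$ contains no $z_k$. So the chain is well defined. It is finite because each step passes some $z_k$, and its last point satisfies $G(p_m,z_{n-1})\le0$. In the excluded case $z_1=z_{n-1}$, the semivalue is binomial and one topic suffices.

**Theorem 1.** *Let $q$ be positive and log-convex with $z_1<z_{n-1}$, and let $p_1,\dots,p_m$ be its chain.*

*(i) The semivalue $f^q$ has a representation with at most $m+1$ exchangeable topics.*

*(ii) Every interval $K\subseteq[0,1]$ contains at most $6\sqrt n\,\ell(K)+3$ points of the chain.*

*Consequently, every semivalue with positive log-convex weights satisfies $r(f^q)\le r^=(f^q)\le19\sqrt n+4$.*

The proof is in the appendix.

## 4. The prediction rank of the Shapley value

Our lower bounds use one game to detect a gap between the rates of the topics. Fix a distribution $P$ with player rates $p_i$, and write $x=|S|/n$. The mean PV of the players is

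$$\bar\xi(v,P)=\frac1n\sum_i\xi_i(v,P)=\mathbb E_P[v(S)\Delta(S)],\qquad\Delta(S)=\frac1n\sum_{i\in S}\frac1{p_i}-\frac1n\sum_{i\notin S}\frac1{1-p_i}.$$

Note that $\mathbb E_P[\Delta]=0$. For $\varnothing\ne S\ne N$ put

$$U=\frac1{|S|}\sum_{i\in S}\frac1{p_i},\qquad V=\frac1{n-|S|}\sum_{i\notin S}\frac1{1-p_i},\qquad W=U+V,\qquad\hat p=\frac VW .$$

Then

$$\Delta=W\,(x-\hat p),\qquad\min_ip_i\le\hat p\le\max_ip_i . \tag{5}$$

Set $W=0$ at $\varnothing$ and $N$. In any representation, with $W_t$ computed from $P_t$, equation (2) gives

$$\sum_t\lambda_t\sum_{|S|=k}P_t(S)W_t(S)=w_k\qquad(0<k<n). \tag{6}$$

For $0<a<b<1$, define the *test game* $v_{ab}(S)=g(|S|/n)$ by

$$g(x)=\begin{cases}0&\text{if }x\le a,\\ \dfrac{b-x}{b-a}&\text{if }a<x<b,\\ 1&\text{if }x\ge b.\end{cases}$$

Thus $g$ jumps up at $a$, decreases linearly, and jumps up again at $b$.

**Lemma 3.** *If all rates of $P$ are at most $a$, or all are at least $b$, then*

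$$\bar\xi(v_{ab},P)\ge\mathbb E_P[W\omega_{ab}(x)].$$

*Proof.* Using (5) in each of the three ranges of $x$, we find

$$\hat p\le a\ \Longrightarrow\ g(x)\Delta\ge W\omega_{ab}(x),\qquad\quad\hat p\ge b\ \Longrightarrow\ (g(x)-1)\Delta\ge W\omega_{ab}(x). \tag{7}$$

Both conclusions also hold at $\varnothing$ and $N$, because $\Delta(\varnothing)<0<\Delta(N)$. Since $\mathbb E_P[\Delta]=0$, both $g\Delta$ and $(g-1)\Delta$ have expectation $\bar\xi(v_{ab},P)$. ∎

This suffices to solve the equal-rate problem for the Shapley value. Let

$$F(a,b)=\sum_{k=1}^{n-1}\frac{n^2}{k(n-k)}\,\omega_{ab}\Big(\frac kn\Big).$$

Call a sequence $\frac1n=y_1<\dots<y_r=1-\frac1n$ *admissible* if $F(y_t,y_{t+1})\le1$ for all $t<r$.

**Theorem 2.** *For $n\ge3$, the number $r^=(\varphi^{(n)})$ is the least number of points in an admissible sequence. It equals $m+1$, where $m$ is the number of points in the chain of the Shapley value. Moreover,*

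$$r^=(\varphi^{(n)})=\pi\sqrt{n/6}+O(1).$$

*Proof.* On $(a,b)$ we have $\omega_{ab}(x)=\big(\frac1{x-a}+\frac1{b-x}\big)^{-1}$. So $F(a,b)$ does not decrease when the interval is enlarged, and it increases strictly if it is already positive.

By (4), $nG=F-1$. Hence $p_1,\dots,p_m,1-\frac1n$ is admissible, with $F(p_t,p_{t+1})=1$ for $t<m$. By induction and monotonicity, every admissible sequence has $y_t\le p_t$ for $t\le\min(m,r)$. Since $p_m<y_r$, it has at least $m+1$ points. Theorem 1(i) gives $r^=(\varphi^{(n)})\le m+1$.

Conversely, consider any equal-rate representation. For a coalition $S$ of size $k$, with $0<k<n$, equation (2) expresses $z_k=k/n$ as a weighted mean of the rates. Here a topic $t$ of rate $y$ has weight proportional to $\lambda_tP_t(S)/\sigma(y)^2$. So some rate is at most $\frac1n$ and some rate is at least $1-\frac1n$.

Let $a<b$ be consecutive distinct rates. The game $v_{ab}$ is symmetric and $v_{ab}(N)=1$, so every player has Shapley value $1/n$. Lemma 3 and (6) give

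$$\frac1n=\sum_t\lambda_t\,\bar\xi(v_{ab},P_t)\ge\sum_kw_k\,\omega_{ab}(x_k)=\frac{F(a,b)}n .$$

Now replace all rates that are at most $\frac1n$ by the single point $\frac1n$, and all that are at least $1-\frac1n$ by $1-\frac1n$. The resulting sequence is admissible. So there are at least $m+1$ topics.

The asymptotic evaluation of $m$ is in the appendix. ∎

Without the equal-rate restriction, a single topic may have players on both sides of a gap, and Lemma 3 no longer applies. Our main result shows that this freedom does not change the leading term. It also covers other semivalues.

**Theorem 3.** *Let $D\subseteq(0,1)$ be an open interval. Let $\rho$ be a probability density that is continuous and positive on $D$ and zero elsewhere. Then*

$$\lim_{n\to\infty}\frac{r(f^\rho_n)}{\sqrt n}=\lim_{n\to\infty}\frac{r^=(f^\rho_n)}{\sqrt n}=\frac1{\sqrt6}\int_D\frac{dx}{\sqrt{x(1-x)}} .$$

The proof is in the appendix. The limit depends on $\rho$ only through $D$.

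**Corollary 1.** *The Shapley value has prediction rank $(1+o(1))\,\pi\sqrt{n/6}$. So does $f_n^\rho$ for every fixed beta density $\rho$.*

**Remark 1.** Apply (1) to a player $i$ in the game where $j\ne i$ is a dictator. This gives

$$\sum_t\lambda_t\frac{\operatorname{Cov}_{P_t}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})}{p_{ti}(1-p_{ti})}=0 .$$

So in any representation of a semivalue, two players who are positively correlated on one topic are negatively correlated on another. In Example 1, votes are positively correlated on the second topic and negatively correlated on the other two.

## 5. Two small assemblies

For $n=8$, take the rates $\frac18,\frac12,\frac78$. Let $h_{tk}$ split $k/8$ linearly between adjacent rates, and put

$$(A_1,A_2,A_3)=\big(\tfrac1{10},\tfrac1{40},0\big),\qquad(B_1,B_2,B_3)=\big(0,\tfrac1{40},\tfrac1{10}\big).$$

Conditions (a) and (b) of Lemma 2 are immediate. Condition (c) holds for $t=2$ by symmetry, and for $t=3$ it reads $\frac8{45}\cdot\frac28+\frac49\cdot\frac18=\frac1{10}$. The numbers $720\,\mu_t(k)$ are those of Table 1. This proves the claim in Example 1.

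For instance, suppose five votes are needed to pass a proposal. The outcome is then certain on topics 1 and 3, so all PVs vanish there. On topic 2 each voter has PV $90/316$. The average is $90/720=1/8$, as it must be.

The Dutch Parliament studied by Koster et al. had $n=11$ parties. The sequence $\frac1{11},\frac4{11},\frac7{11},\frac{10}{11}$ is admissible, with $F$-values $\frac{77}{108},\frac{22}{45},\frac{77}{108}$. By symmetry and monotonicity, an admissible sequence of at most three points would force $F(\frac1{11},\frac12)\le1$. But already $F(\frac1{11},\frac5{11})=\frac{407}{336}>1$.

So the Shapley value of an eleven-party parliament requires exactly four equal-rate topics, compared with six topics under independent voting. This counts the voting patterns needed in principle. It says nothing about the recorded Dutch votes.

## 6. Concluding remarks

With one topic, dependence between players prevents the PV from being a semivalue. With several topics, its effects can cancel exactly. This cancellation reduces the number of topics needed for the Shapley value from $\lceil n/2\rceil$ to about $1.28\sqrt n$.

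The exact formula in Theorem 2 is proved for equal-rate topics. For arbitrary topics we have matched its leading term, and we do not know whether $r(\varphi^{(n)})=r^=(\varphi^{(n)})$ for every $n$. We have also not determined which semivalues without log-convex weights admit a representation. Finally, each representation suggests a stratified version of the estimator of Wang and Jia (2023). Its sampling error is a separate question from the number of strata studied here.

## Appendix

### Proof of Theorem 1

**(i)** Add a point $p_{m+1}\in[z_{n-1},1)$, to be chosen below. If $z_k\in[p_j,p_{j+1}]$, set

$$h_{j+1,k}=\frac{z_k-p_j}{p_{j+1}-p_j},\qquad h_{jk}=1-h_{j+1,k},$$

and $h_{tk}=0$ for all other $t$. These numbers are nonnegative and satisfy (a). For $1\le j\le m$ define

$$T_j=\sum_{t>j}\sum_kw_kh_{tk}(p_t-x_k).$$

Fix $j$, and write $a=p_j$, $b=p_{j+1}$ and

$$\theta_k=\sum_{t>j}h_{tk}=\min\Big\{1,\frac{(z_k-a)^+}{b-a}\Big\}.$$

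We have $\sum_{t>j}h_{tk}(p_t-z_k)=\omega_{ab}(z_k)$. Together with (3), this gives

$$T_j=\sum_kw_k\,\omega_{ab}(z_k)+\sum_{k=1}^{n-1}\theta_k(Q_k-Q_{k-1}).$$

If $b\le z_{n-1}$, then $\theta_1=0$ and $\theta_{n-1}=1$. Summation by parts turns the second sum into

$$Q_{n-1}-\sum_{k=1}^{n-2}Q_k(\theta_{k+1}-\theta_k)=Q_{n-1}-\frac1{b-a}\int_a^b\widetilde Q(z)\,dz .$$

Hence $T_j=Q_{n-1}+G(a,b)$ in this case. In particular,

$$T_j=Q_{n-1}\qquad(j<m). \tag{8}$$

For $j=m$, the quantity $T_m=\sum_kw_k\theta_k(b-x_k)$ is a continuous function of $b\in[z_{n-1},1]$. It is at most $Q_{n-1}$ at $b=z_{n-1}$, and it is positive at $b=1$. So we can choose $p_{m+1}\in[z_{n-1},1)$ with $0\le T_m\le Q_{n-1}$. Put

$$A_1=Q_0,\qquad B_m=Q_{n-1}-T_m,\qquad B_{m+1}=T_m,$$

and let all other $A_t,B_t$ be zero. These numbers are nonnegative and satisfy (b). By (8), $T_j=\sum_{t>j}(B_t-A_t)$ for $1\le j\le m$, and taking differences gives (c). Lemma 2 completes the proof of (i).

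**(ii)** Consider a step $a=p_j$, $b=p_{j+1}$ with $j<m$. Let $k_1,\dots,k_2$ be the indices with $a<z_k<b$, so that $2\le k_1\le k_2\le n-2$. The indices $k<k_1$ contribute nothing to $T_j$. By (3), the indices $k>k_2$ contribute $Q_{n-1}-Q_{k_2}$. Thus (8) gives the first of the identities

$$\sum_{k=k_1}^{k_2}w_k\theta_k(b-x_k)=Q_{k_2},\qquad\sum_{k=k_1}^{k_2}w_k(1-\theta_k)(x_k-a)=Q_{k_1-1}. \tag{9}$$

The second follows from the first and (3), because $\theta_k(b-x_k)-(1-\theta_k)(x_k-a)=z_k-x_k$.

Both right sides are positive. So $x_{k_1}<b$ and $x_{k_2}>a$, and the interval $I=[x_{k_1},x_{k_2}]$ meets $[a,b]$. We claim that the interval $J=I\cup[a,b]$ satisfies

$$\ell(J)>\frac1{3\sqrt n}. \tag{10}$$

Let $L=k_2-k_1+1$. Let $R$ be the ratio of the largest to the smallest value of $x/(1-x)$ on $J$. For $k_1\le k\le k_2$, equation (3) gives $Q_{k-1}\le RQ_k$. Since $\theta_k\le z_k/b$, it also gives

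$$w_k\theta_k(b-x_k)\le Q_k\frac{(b-x_k)^+}{b(1-x_k)}=Q_k\Big(1-\frac{x_k(1-b)}{(1-x_k)b}\Big)^+\le Q_k\Big(1-\frac1R\Big).$$

Inserting both bounds into the first identity of (9), we obtain

$$1\le\Big(1-\frac1R\Big)(1+R+\dots+R^{L-1})=\frac{R^L-1}R .$$

Therefore $L\ln R\ge\ln2$.

Suppose (10) fails. The number $\sigma_0=\sigma(x_{k_1})$ is at least $1/\sqrt n$, so $\frac56\sigma_0\le\sigma\le\frac76\sigma_0$ on $J$. Then

$$\ln R=\int_J\frac{dx}{\sigma(x)^2}\le\frac{6\,\ell(J)}{5\sigma_0},\qquad L\le1+\frac76\,n\sigma_0\,\ell(J).$$

This gives $L\ln R\le\frac25+\frac7{45}=\frac59<\ln2$, a contradiction. So (10) holds.

Now let $K$ contain $d+1$ chain points, and hence $d$ steps. We may assume $d\ge3$. The intervals $I$ of these steps are disjoint and are ordered like the steps. The first and last of them meet $K$, so the other $d-2$ lie in $K$. Summing (10) over these $d-2$ steps yields $(d-2)/(3\sqrt n)\le2\ell(K)$, which is (ii).

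Taking $K=[0,1]$ gives $m+1\le6\pi\sqrt n+4\le19\sqrt n+4$. ∎

### Proof of the asymptotic formula in Theorem 2

Suppose that $\sigma(a)\ge3/\sqrt n$ and $\tau=\ell([a,b])\le3/\sqrt n$. We first show that

$$F(a,b)=\frac{n\tau^2}6+O\Big(\frac1{n\sigma(a)^2}\Big), \tag{11}$$

with an absolute implied constant.

On $[a,b]$, the function $\sigma$ is within a factor 2 of $\sigma(a)$. So $\eta=b-a$ satisfies $\eta=O(\sigma(a)/\sqrt n)$, and in particular $\eta=O(\sigma(a)^2)$. We have $F(a,b)=\sum_k\psi(x_k)$ with $\psi=\omega_{ab}/\sigma^2$. The total variation of $\psi'$ is

$$O\big(\sigma(a)^{-2}+\eta\,\sigma(a)^{-4}+\eta^2\sigma(a)^{-6}\big)=O\big(\sigma(a)^{-2}\big).$$

The error bound for the trapezoidal rule therefore gives $F(a,b)=n\int\psi+O(1/(n\sigma(a)^2))$.

Expand $\sigma^{-2}$ and $\sigma^{-1}$ around the midpoint $c$ of $[a,b]$. The linear terms integrate to zero by symmetry, and $\int\omega_{ab}=\eta^2/6$. Thus

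$$\int\psi=\frac{\eta^2}{6\sigma(c)^2}\Big(1+O\Big(\frac{\eta^2}{\sigma(a)^4}\Big)\Big),\qquad\tau=\frac\eta{\sigma(c)}\Big(1+O\Big(\frac{\eta^2}{\sigma(a)^4}\Big)\Big).$$

Since $\eta^2/\sigma(a)^4=O(1/(n\sigma(a)^2))$, this proves (11).

Fix $M\ge3$ so large that the error in (11) is less than $\frac12$ in absolute value whenever $a$ lies in $Z=\{x:\sigma(x)\ge M/\sqrt n\}$. For large $n$, the set $Z$ is an interval inside $(\frac1n,1-\frac1n)$ with $\ell(Z)=\pi-O(n^{-1/2})$. By Theorem 1(ii), only $O(1)$ chain points lie outside $Z$.

By (11), a subinterval of $Z$ of $\ell$-length $3/\sqrt n$ has $F>1$, so it contains a chain point. Hence the steps inside $Z$ have total $\ell$-length $\pi-O(n^{-1/2})$. Each has $F=1$, so (11) applies to it and gives

$$\sqrt{n/6}\;\ell([p_t,p_{t+1}])=1+O\Big(\frac1{n\sigma(p_t)^2}\Big),\qquad\ell([p_t,p_{t+1}])\ge\sqrt{3/n}.$$

By the second estimate, the $j$-th chain point in $Z$, counted from the nearer end, has $\sigma\ge j/(\pi\sqrt n)$. The errors in the first estimate therefore have a bounded sum. Summing over the steps inside $Z$ gives $m=\pi\sqrt{n/6}+O(1)$. ∎

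### Proof of Theorem 3

We first collect local estimates. The upper bound then follows from the chain. For the lower bound, we show that the topics of a short representation are nearly equal-rate, and then apply the test game.

We use Hoeffding's (1963) inequality in the following form. If the $X_i\in\{0,1\}$ are independent, $\delta\in\mathbb R^n$ has Euclidean norm $\|\delta\|$, and $u>0$, then

$$\Pr\Big(\Big|\sum_i\delta_i(X_i-\mathbb EX_i)\Big|>u\|\delta\|\Big)\le2e^{-2u^2}.$$

**Lemma 4.** *Let $K\subset D$ be a compact interval and let $C>0$. Uniformly for $x_k\in K$,*

$$nw_k=\frac{\rho(x_k)}{\sigma(x_k)^2}+o(1),\qquad z_k=x_k+o(n^{-1/2}),\qquad nQ_k=\rho(x_k)+o(1). \tag{12}$$

*Uniformly for $a\in K$, $0<s\le C$ and $b=a+s\sigma(a)/\sqrt n$,*

$$n\sum_kw_k\,\omega_{ab}(x_k)=\rho(a)\frac{s^2}6+o(1),\qquad nG(a,b)=\rho(a)\Big(\frac{s^2}6-1\Big)+o(1). \tag{13}$$

*Proof.* Let $Y$ have the beta density $(n-1)\binom{n-2}{k-1}y^{k-1}(1-y)^{n-k-1}$. Its mean is $x_k$ and its variance is at most $1/n$. By the definition of $q$,

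$$nw_k=\frac{\mathbb E\rho(Y)}{\sigma(x_k)^2},\qquad z_k-x_k=\frac{\mathbb E\big[(Y-x_k)(\rho(Y)-\rho(x_k))\big]}{\mathbb E\rho(Y)}.$$

For fixed $\varepsilon>0$, Hoeffding's inequality shows that the density of $Y$ is uniformly exponentially small on $|y-x_k|\ge\varepsilon$. Also, $\rho$ is integrable, and it is uniformly continuous near $K$. Hence $\mathbb E\rho(Y)=\rho(x_k)+o(1)$, and the numerator on the right is $o(n^{-1/2})$. With (3), this proves (12).

The first part of (13) follows because $\sum_k\omega_{ab}(x_k)=n(b-a)^2/6+O(b-a)$.

For the second part, apply (12) on a slightly larger compact interval. Since $z_k$ is monotone in $k$, we have $[a,b]\subset(z_1,z_{n-1})$ for large $n$, and only indices with $x_k=a+O(n^{-1/2})$ enter $G(a,b)$. There are $O(\sqrt n)$ of them, and $\omega_{ab}$ is 1-Lipschitz. So replacing $x_k$ by $z_k$ changes the first expression in (13) by $o(1)$. Finally, $n\widetilde Q=\rho(a)+o(1)$ on $[a,b]$. ∎

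**The upper bound.** All $z_k$ lie in $D$, and hence so does the chain. Fix a compact interval $K\subset D$. By (13), every step that starts in $K$ has $\ell$-length $(1+o(1))\sqrt{6/n}$. By Theorem 1(ii), at most $6\sqrt n\,\ell(D\setminus K)+6$ chain points lie outside $K$. Theorem 1(i) now gives

$$\limsup_{n\to\infty}\frac{r^=(f_n^\rho)}{\sqrt n}\le\frac{\ell(K)}{\sqrt6}+6\,\ell(D\setminus K).$$

Letting $K$ increase to $D$ yields the bound $\ell(D)/\sqrt6$.

For the lower bound, call a topic *heavy* if $\lambda_t\ge n^{-2}$, and *light* otherwise. Let $\bar p_t$ be the mean of its rates. Put $\delta_{ti}=p_{ti}-\bar p_t$ and $\delta_t(S)=\sum_{i\in S}\delta_{ti}$.

**Lemma 5.** *For all sufficiently large $n$, every heavy topic in any representation of a semivalue satisfies*

$$\|\delta_t\|\le2\ln n\qquad\text{and}\qquad P_t\big(|\delta_t(S)|>2\ln^2n\big)\le n^{-2}.$$

*Proof.* Let $|S|=k$ with $0<k<n$. By (2),

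$$\lambda_tP_t(S)\le\min(q_{k-1},q_k)\le x_kq_{k-1}+(1-x_k)q_k=\frac{Q_{k-1}+Q_k}{\binom nk}\le\frac1{\binom nk}.$$

The last expression is at most $(n+1)x_k^k(1-x_k)^{n-k}$, because $k$ is a mode of the binomial distribution with parameters $n$ and $x_k$. So on coalitions of size $k$, the measure $\lambda_tP_t$ is at most $n+1$ times the product measure with common rate $x_k$.

Under that product measure $\delta_t(S)$ has mean zero. Also, $\delta_t(\varnothing)=\delta_t(N)=0$. Applying Hoeffding's inequality for each $k$ and summing, we obtain

$$P_t\big(|\delta_t(S)|>\|\delta_t\|\ln n\big)\le2n^4e^{-2\ln^2n}\le n^{-2}$$

for large $n$. Since $|\delta_t(S)|\le\sqrt n\,\|\delta_t\|$ for every $S$,

$$\|\delta_t\|^2=\sum_i\delta_{ti}p_{ti}=\mathbb E_{P_t}[\delta_t(S)]\le\|\delta_t\|\,(\ln n+n^{-3/2}).$$

Both assertions follow. ∎

**The lower bound.** Take a representation of $f_n^\rho$ with the least number $r$ of topics. By Theorem 1, $r=O(\sqrt n)$.

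*Step 1: removing exceptional players.* By Lemma 5, a heavy topic has at most $4n^{2/5}\ln^2n$ players with $|\delta_{ti}|>n^{-1/5}$. Remove every player who has this property in some heavy topic. Only $O(n^{9/10}\ln^2n)$ players are removed, so $n'=(1-o(1))n$ remain.

The marginals of the $P_t$ on the remaining players represent $f_{n'}^\rho$ with the same weights. To see this, apply (1) to games in which the removed players are null. Removing null players does not change the other players' binomial semivalues, and hence does not change their $\rho$-mixture.

A topic that is heavy for $n'$ was heavy for $n$. Since $n'/n\to1$, it suffices to bound $r/\sqrt{n'}$, and we rename $n'$ as $n$. We may thus assume that

$$\max_ip_{ti}-\min_ip_{ti}\le2n^{-1/5}\qquad\text{for every heavy topic }t. \tag{14}$$

Lemma 5 applies afresh to the reduced representation.

*Step 2: there are no large gaps.* Fix a compact interval $K\subset D$ and a number $s>\sqrt6$. We claim that for large $n$ and every $a\in K$, some heavy topic has

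$$\bar p_t\in[a-n^{-2/3},\,b+n^{-2/3}],\qquad\text{where }b=a+s\sigma(a)/\sqrt n. \tag{15}$$

Suppose this fails for some $a$. All estimates below are uniform in $a\in K$ and in $t$. We show that every heavy topic satisfies

$$\bar\xi(v_{ab},P_t)\ge\mathbb E_{P_t}[W_t\,\omega_{ab}(x)]-O(n^{-2}). \tag{16}$$

If $\bar p_t$ is more than $2n^{-1/5}$ away from $[a,b]$, this follows from (14) and Lemma 3.

Otherwise all rates of the topic lie in $H=[a-4n^{-1/5},\,b+4n^{-1/5}]$. This interval is bounded away from 0 and 1, so $W_t$ and $\Delta$ are bounded. We distinguish three kinds of coalition.

- If $x\notin H$, then $\omega_{ab}(x)=0$. By (5), $\Delta$ is negative to the left of $H$ and positive to its right. Both conclusions of (7) hold.

- Suppose $x\in H$ and $|\delta_t(S)|\le2\ln^2n$. Insert $1/p_{ti}=1/\bar p_t-\delta_{ti}/\bar p_t^{\,2}+O(\delta_{ti}^2)$ into $U$, and the analogous expansion into $V$. Lemma 5 and $\delta_t(N\setminus S)=-\delta_t(S)$ give
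$$U=\frac1{\bar p_t}+O\Big(\frac{\ln^2n}n\Big),\qquad V=\frac1{1-\bar p_t}+O\Big(\frac{\ln^2n}n\Big),\qquad\hat p=\bar p_t+O\Big(\frac{\ln^2n}n\Big).$$
Since (15) fails, $\hat p$ lies on the same side of $[a,b]$ as $\bar p_t$. The corresponding conclusion of (7) holds.

- The remaining coalitions have total probability at most $n^{-2}$, by Lemma 5.

Taking expectations as in Lemma 3 proves (16).

For a light topic, $\bar\xi(v_{ab},P_t)\ge-1$ because $0\le g\le1$. Since $\omega_{ab}(x)\le\min(x,1-x)$, we also have

$$\mathbb E_{P_t}[W_t\,\omega_{ab}(x)]\le\mathbb E_{P_t}\Big[\frac1n\sum_{i\in S}\frac1{p_{ti}}+\frac1n\sum_{i\notin S}\frac1{1-p_{ti}}\Big]=2 .$$

The light topics have total weight $O(n^{-3/2})$. Averaging over all topics and using (1) and (6), we therefore get

$$\sum_{k=0}^{n-1}Q_k\big(g(x_{k+1})-g(x_k)\big)\ \ge\ \sum_kw_k\,\omega_{ab}(x_k)-O(n^{-3/2}).$$

The increments of $g$ sum to 1, and their absolute values sum to at most 3. They vanish unless $x_k=a+O(n^{-1/2})$. By (12), the left side is $(\rho(a)+o(1))/n$. By (13), the right side is $(\rho(a)s^2/6+o(1))/n$. Since $s^2>6$ and $\rho$ is bounded away from zero on $K$, this is impossible for large $n$. The claim follows.

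*Step 3: counting.* Each interval in (15) has $\ell$-length $(1+o(1))\,s/\sqrt n$. So $K$ contains $(1-o(1))\,\ell(K)\sqrt n/s$ disjoint intervals of this form, and each contains the mean rate of a different topic. Letting $s$ decrease to $\sqrt6$ and $K$ increase to $D$ gives

$$\liminf_{n\to\infty}\frac{r(f^\rho_n)}{\sqrt n}\ge\frac{\ell(D)}{\sqrt6}.$$

Together with $r\le r^=$ and the upper bound, this proves the theorem. ∎
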